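\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Sinusoidal Approximation Theorem\\
for Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Kolmogorov-Arnold representation theorem \cite{kolmogorov}, a continuous function of $n$ variables is a sum of $2n+1$ terms, each built from functions of one variable and addition. Gleyzer, Nguyen, Ramakrishnan and Reinhardt \cite{gnrr} stated a one-variable approximation theorem for sums of sines with linearly spaced phases. They combined it with the representation theorem to obtain universality of two-layer sinusoidal networks of width $2n+1$.

We give short proofs of both of their theorems, quoting only the one-variable Weierstrass theorem. The first follows by substituting a sine into an odd polynomial. For the second, we replace the representation theorem by one inequality: the distance $d$ from a continuous function to the superpositions with $2n+1$ terms satisfies $d\le\frac{2n}{2n+1}d$. The proofs also show that the frequencies, like the phases, can be fixed at linearly spaced values in both layers.
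\end{abstract}

\section{Introduction}

Hilbert's thirteenth problem asks how far functions of several variables can be reduced to functions of fewer variables. For continuous functions it was settled by Arnold \cite{arnold} and Kolmogorov \cite{kolmogorov}. According to the Kolmogorov-Arnold representation theorem (KART), each continuous real function on $I^n=[0,1]^n$ has the form
\begin{equation}\label{eq:kart}
\sum_{q=1}^{2n+1}g_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big),
\end{equation}
with continuous \emph{outer} functions $g_q$ and continuous \emph{inner} functions $\psi_{pq}$. The inner functions can be chosen once for all targets. Lorentz \cite{lorentz} and Sprecher \cite{sprecher} reduced the number of different functions involved. The standard short proof, due to Kahane \cite{kahane} and Hedberg \cite{hedberg}, obtains the inner functions from the Baire category theorem and the outer functions as infinite series. A recent exposition of KART is \cite{ds}.

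In the theory of neural networks, approximation usually suffices, and approximate forms of \eqref{eq:kart} have been constructed directly by K\r{u}rkov\'a \cite{kurkova} and by Song, Cheng, Toscano and Wang \cite{song}, among others. In these constructions the number of outer terms grows as the error shrinks. The Kolmogorov-Arnold networks (KANs) of Liu et al.\ \cite{liu} adopt \eqref{eq:kart} as an architecture, with trainable splines for the one-variable functions. Ismailov \cite{ismailov} gave necessary and sufficient conditions for the universality of KANs whose size is unrestricted.

The SineKAN model \cite{sinekan} uses sums of sines in place of splines. Gleyzer, Nguyen, Ramakrishnan and Reinhardt \cite{gnrr} supported it with two theorems. Their argument in one variable matches Taylor polynomials of sines to a Bernstein polynomial by solving a linear system. Their theorem in $n$ variables keeps the width $2n+1$ at every accuracy, and obtains this width by quoting KART.

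Here we prove both theorems, in a slightly stronger form, without the linear system and without KART. Two earlier ideas are used. Substituting a rescaled sine into a polynomial is a device from numerical analysis, due to Kosloff and Tal-Ezer \cite{kte,talezer}. Our observation is that the prescribed phases amount to a shift of the variable, after which odd polynomials suffice. The use of $2n+1$ staggered grids to remove a fixed fraction of an error is Kolmogorov's \cite{kolmogorov}, and staircase inner functions and rationally independent weights appear in \cite{hedberg,kahane}. Our simplification is to apply that step once, to an arbitrary approximant, while allowing its inner functions to change. Table~\ref{tb:01} compares the two routes.

\begin{table}[ht]
\centering
\begin{tabular}{|p{0.16\textwidth}|p{0.42\textwidth}|p{0.31\textwidth}|}
\hline
Step & Route of \cite{gnrr} & Present route\\
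\hline\hline
One variable & Taylor remainders, Bernstein polynomials, and a determinant made nonzero by the choice of frequencies & Weierstrass theorem and one substitution\\
\hline
Width $2n+1$ & KART (in \cite{hedberg,kahane}: a staircase step, a category argument, and an infinite series) & One staircase step\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tb:01}
\end{table}

Section 2 treats functions of one variable, and Section 3 treats two-layer networks. Section 4 compares the arguments with the earlier ones, and Section 5 concludes.

\section{Sinusoidal Approximation in One Variable}

All functions in this paper are real-valued. Fix $\alpha>0$, and for $N\in\mathbb N$ put
\begin{equation}\label{eq:par}
\omega_k=\frac{k}{N+1},\qquad \varphi_k=\frac{k\alpha}{N+1},\qquad 0\le k\le N.
\end{equation}
The phases $\varphi_k$ are those prescribed in \cite{gnrr}. We have taken the frequencies proportional to them, so that all the sines become harmonics of a single angle:
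\begin{equation}\label{eq:angle}
\sin(\omega_kx+\varphi_k)=\sin k\theta,\qquad \theta=\frac{x+\alpha}{N+1}.
\end{equation}
Let $V_N$ be the linear span of these functions of $x\in\mathbb R$, for $0\le k\le N$.

\begin{theorem}\label{thm:1}
Let $\alpha,R>0$ and let $f$ be continuous on $[0,R]$. Given $\varepsilon>0$, there is $N_0$ such that every $N>N_0$ admits real numbers $A_0,\dots,A_N$ with
\[
\sup_{0\le x\le R}\Big|f(x)-\sum_{k=0}^NA_k\sin\Big(\frac{kx}{N+1}+\frac{k\alpha}{N+1}\Big)\Big|<\varepsilon.
\]
\end{theorem}

Since $\omega_k\in[0,2\pi]$, the case $R=1$, $\alpha\le\pi/2$ gives \cite[Theorem 1]{gnrr}. The proof uses two classical facts.

\begin{lemma}[Weierstrass; see {\cite[Theorem 7.26]{rudin}}]\label{lem:w}
A continuous function on a compact interval is a uniform limit of polynomials.
\end{lemma}

\begin{lemma}\label{lem:odd}
For every integer $l\ge0$,
\[
\sin^{2l+1}\theta=4^{-l}\sum_{j=0}^l(-1)^j\binom{2l+1}{l-j}\sin\big((2j+1)\theta\big).
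\]
\end{lemma}

\begin{proof}
Expand $\big((e^{i\theta}-e^{-i\theta})/(2i)\big)^{2l+1}$ and pair the terms with opposite exponents.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
The function $u\mapsto f(\sqrt u-\alpha)/\sqrt u$ is continuous on $[\alpha^2,(R+\alpha)^2]$, because $\alpha>0$. By Lemma \ref{lem:w}, some polynomial $Q$ approximates it there with error less than $\varepsilon/(R+\alpha)$. The odd polynomial $P(t)=tQ(t^2)$ then satisfies
\[
\sup_{0\le x\le R}|f(x)-P(x+\alpha)|<\varepsilon.
\]
Set
\[
F_N(x)=P\Big((N+1)\sin\frac{x+\alpha}{N+1}\Big).
\]
By Lemma \ref{lem:odd} and \eqref{eq:angle}, $F_N\in V_N$ whenever $N\ge\deg P$. As $N\to\infty$, the argument of $P$ tends to $x+\alpha$ uniformly on $[0,R]$, so $F_N(x)\to P(x+\alpha)$ uniformly. Hence $\sup_{[0,R]}|f-F_N|<\varepsilon$ for all large $N$.
\end{proof}

\section{Sinusoidal Approximation by Two-layer Networks}

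We now pass to the cube $I^n$, $n\ge1$, and write $\|\cdot\|$ for the supremum norm on it. Both layers of the network use the frequencies and phases \eqref{eq:par}.

\begin{theorem}\label{thm:2}
Let $\alpha>0$ and let $f$ be continuous on $I^n$. Given $\varepsilon>0$, there is $N_0$ such that every $N>N_0$ admits real numbers $A_{pq,k}$ and $B_{qj}$ with
\begin{equation}\label{eq:net}
\sup_{x\in I^n}\Big|f(x)-\sum_{q=1}^{2n+1}\sum_{j=0}^NB_{qj}\sin\Big(\omega_j\sum_{p=1}^n\sum_{k=0}^NA_{pq,k}\sin(\omega_kx_p+\varphi_k)+\varphi_j\Big)\Big|<\varepsilon.
\end{equation}
\end{theorem}

This gives \cite[Theorem 2]{gnrr}, where each layer may choose its own frequencies, phases and number of sines. Continuity of $f$ is left implicit in the statement there. It is used in the proof there, and it is necessary, since the networks are continuous.

Put $m=2n+1$. Call a function $y$ on $I^n$ \emph{additive} if $y(x)=\sum_{p=1}^n\psi_p(x_p)$ with each $\psi_p$ continuous on $[0,1]$. Let $S$ be the set of functions of the form \eqref{eq:kart}, that is,
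\[
S=\Big\{\sum_{q=1}^mg_q\circ y_q\ :\ g_q\in C(\mathbb R),\ y_q\text{ additive}\Big\}.
\]
The next lemma takes the place of KART.

\begin{lemma}\label{lem:dense}
The set $S$ is dense in $C(I^n)$.
\end{lemma}

\begin{proof}
Fix $f\in C(I^n)$ and let $d=\inf_{s\in S}\|f-s\|$, a finite number. It is enough to prove
\begin{equation}\label{eq:contract}
d\le\frac{2n}{m}\,\|f-s\|\qquad\text{for every } s=\sum_{q=1}^mg_q\circ y_q\in S,
\end{equation}
since the infimum over $s$ then gives $d\le\frac{2n}{2n+1}d$, and so $d=0$.

We may assume that each $y_q$ is one-to-one on the rational points of $I^n$. Indeed, let $\ell(x)=\sum_p\lambda_px_p$ with $\lambda_1,\dots,\lambda_n$ linearly independent over $\mathbb Q$. The additive function $y_q+\eta\ell$ takes equal values at two given distinct rational points for just one $\eta\in\mathbb R$. So all but countably many $\eta$ make every $y_q+\eta\ell$ one-to-one on the rational points. As $\eta\to0$ through such values, $\sum_qg_q\circ(y_q+\eta\ell)\to s$ uniformly, and \eqref{eq:contract} passes to the limit.

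For an integer $L\ge1$, cut $[0,1]$ into $mL$ equal intervals, and label their interiors from left to right by $1,\dots,m,1,\dots,m,\dots$. Define a continuous staircase $\tau_q:[0,1]\to[0,1]$ as follows. Each block $[i/L,(i+1)/L]$ contains one interval labelled $q$. On that block, $\tau_q$ equals $i/L$ before this interval, rises linearly across it, and equals $(i+1)/L$ after it. Put
\[
T_q(x)=\big(\tau_q(x_1),\dots,\tau_q(x_n)\big),\qquad \Gamma=\{0,\tfrac1L,\dots,1\}^n.
\]
The map $T_q$ moves each coordinate by at most $1/L$, and $T_q(x)\in\Gamma$ unless some coordinate of $x$ has label $q$. Each coordinate has at most one label, so
\begin{equation}\label{eq:count}
\text{for every $x\in I^n$, at most $n$ indices $q$ have $T_q(x)\notin\Gamma$.}
\end{equation}

Let $r=f-s$. Since $y_q$ is one-to-one on the finite set $\Gamma$, piecewise linear interpolation, extended by constants at both ends, gives $h_q\in C(\mathbb R)$ with
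\[
h_q\circ y_q=r\ \text{ on }\Gamma,\qquad |h_q|\le\|r\|\ \text{ on }\mathbb R.
\]
Compare the two functions
\[
f_L=\sum_{q=1}^m\Big(g_q\circ y_q+\frac rm\Big)\circ T_q,
\qquad
s_L=\sum_{q=1}^m\Big(g_q+\frac{h_q}m\Big)\circ y_q\circ T_q.
\]
The functions $g_q\circ y_q+r/m$ are uniformly continuous, do not depend on $L$, and add up to $f$. Hence $\|f-f_L\|\to0$ as $L\to\infty$. Each $y_q\circ T_q$ is additive, so $s_L\in S$. Finally,
\[
f_L(x)-s_L(x)=\frac1m\sum_{q=1}^m\big(r-h_q\circ y_q\big)\big(T_q(x)\big).
\]
By \eqref{eq:count}, at most $n$ terms of this sum are nonzero, and each has absolute value at most $2\|r\|$. Therefore
\[
d\le\|f-s_L\|\le\|f-f_L\|+\frac{2n}{m}\|r\|,
\]
and letting $L\to\infty$ proves \eqref{eq:contract}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
By Lemma \ref{lem:dense}, choose $s=\sum_qg_q\circ y_q\in S$ with $\|f-s\|<\varepsilon$, where $y_q(x)=\sum_p\psi_{pq}(x_p)$. After adding a constant to $\psi_{1q}$ and translating $g_q$ to compensate, we may assume that all the $y_q$ take values in $[1,R-1]$ for some $R$.

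By Theorem \ref{thm:1}, there are $\psi_{pq}^{(N)},g_q^{(N)}\in V_N$ such that, as $N\to\infty$, $\psi_{pq}^{(N)}\to\psi_{pq}$ uniformly on $[0,1]$ and $g_q^{(N)}\to g_q$ uniformly on $[0,R]$. Then $y_q^{(N)}(x)=\sum_p\psi_{pq}^{(N)}(x_p)$ tends uniformly to $y_q$. For large $N$ it therefore takes values in $[0,R]$, and
\[
\big\|g_q^{(N)}\circ y_q^{(N)}-g_q\circ y_q\big\|
\le\sup_{[0,R]}\big|g_q^{(N)}-g_q\big|+\big\|g_q\circ y_q^{(N)}-g_q\circ y_q\big\|\longrightarrow0,
\]
because $g_q$ is uniformly continuous on $[0,R]$. Thus $\|f-\sum_qg_q^{(N)}\circ y_q^{(N)}\|<\varepsilon$ for all large $N$. This is \eqref{eq:net}, with $A_{pq,k}$ and $B_{qj}$ the coefficients of $\psi_{pq}^{(N)}$ and $g_q^{(N)}$.
\end{proof}

\section{Discussion}

Besides being shorter, the proof of Theorem \ref{thm:1} avoids a gap in the arXiv version of \cite{gnrr}. Lemma 2 of that paper asserts that, for large $N$, replacing each sine by its Taylor polynomial of degree $N$ causes an error below $\varepsilon$ for all amplitudes $A_k$. Rescaling the amplitudes shows that this cannot hold. The bound actually proved there is $(2\pi)^{N+1}\max_k|A_k|/N!$, and the amplitudes are chosen after $N$, with no estimate of their size. Our function $F_N$ is exactly a sum of the required sines, so no such estimate is needed.

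Every network in \eqref{eq:net} belongs to $S$, so any proof of Theorem \ref{thm:2} must establish Lemma \ref{lem:dense} or quote a result that implies it. KART is such a result, and the statement of the lemma is not new. However, KART asserts exact equality. To reach it, the proofs in \cite{hedberg,kahane} need inner functions that serve for infinitely many successive errors, which is the purpose of the category argument, and they must then sum the corrections. For density, the inner functions can change at each correction and need not converge, so both steps disappear. The price is that our argument does not recover the exact representation.

Like the theorems of \cite{gnrr}, ours concern existence. The amplitudes of $F_N$ can be of order $N^{\deg P}$, so the fact that frequencies need not be learned says nothing against learning them in practice.

\section{Conclusion}

Both sinusoidal approximation theorems of \cite{gnrr} follow from the Weierstrass theorem, the formula for odd powers of the sine, and one staircase estimate. The width $2n+1$ and the prescribed phases are retained. For every sufficiently large $N$, the frequencies in both layers may be taken to be $k/(N+1)$, leaving only the amplitudes to be chosen.

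\end{document}
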